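# The Number of Nodes Needed for Local Cluster Synchronization of Kuramoto Oscillators via Periodic Mean-phase Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-phase feedback stabilizes cluster synchronization by driving selected nodes with the mean phase of their cluster. We ask how many nodes must be driven if the gains may vary in time and change sign. We consider undirected Kuramoto networks with equitable inter-cluster weights and connected clusters, each having at least three nodes with a common natural frequency. Link two clusters if their block of the adjacency matrix is not constant, and let $\nu$ be the number of components of the resulting graph. For almost all weights and frequencies, periodic gains at $2\nu$ nodes make the entire cluster synchronization manifold locally exponentially stable with any prescribed rate. If the clusters have a phase-locked state, fewer nodes cannot give all rates. On an open set of $n$-node networks with $\nu=1$, constant or nonnegative gains need more than $n/72$ nodes. The main tool is a theorem on the complexified Kuramoto model: for generic coupling, every nonempty invariant algebraic set contains a complex phase-locked state. We do not bound the gains or the region of attraction.

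## I. Introduction

Oscillator networks often split into groups that are synchronized internally but not with one another. Such patterns are used to model neural activity, and their control is motivated by brain stimulation. Since stimulation reaches few sites, the number of nodes receiving an input is a basic cost.

For Kuramoto oscillators, cluster synchronization is stable under suitable conditions on the weights and natural frequencies [2], [3]. When these fail, one remedy is to make edge weights oscillate [4]. Kokubo, Kato, and Ishii [1] introduced another, mean-phase feedback. They proved that large uniform gains are stabilizing and proposed an $\ell_1$ minimization to reduce the number of controlled nodes. Their gains are constant and nonnegative, and the number of nodes selected is not bounded.

In this paper, we keep their feedback law and ask how few nodes are needed when the gains are functions of time. Under Assumption 1 below, we obtain the following answers, with $\nu$ as in the abstract.

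1. For almost every network, periodic gains of variable sign at $2\nu$ nodes give local exponential stability with any rate (Theorem 11). If $\nu=1$, any two nodes of one cluster suffice, however many clusters there are. Only the mean phase of that cluster is used.
2. The number $2\nu$ is minimal for this purpose whenever the clusters have a phase-locked state (Corollary 13).
3. There are open sets of networks with $\nu=1$ for which constant gains, and also nonnegative time-varying gains, need a fixed fraction of all nodes (Proposition 14).

We know of no earlier stabilization result for Kuramoto cluster synchronization in which the number of controlled nodes is generically independent of both the number and the sizes of the clusters.

The proof has two parts. The first shows that two gains suffice if no transverse motion is hidden from the two nodes. Stabilization by time-varying memoryless gains goes back to a problem of Brockett [5]; see [6], and [7] for a recent approach using delays. We use the saturation technique of Jurdjevic and Kupka [8], uniformly over a compact family as in ensemble control [9]. A related fact for a single time-invariant system is that a semigroup in $SL(N,\mathbb R)$ with nonempty interior that contains a coordinate copy of $SL(2,\mathbb R)$ is the whole group [10].

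The second part is the main difficulty. The cluster phases obey a Kuramoto model of their own, whose trajectories are unknown. Hidden motions must be excluded along all of these uncountably many trajectories at once. We show that it is enough to test the finitely many *complex* phase-locked states, even when no real one exists. These states have been counted in [11] and studied dynamically in [12]. Finding singular points on invariant varieties is a known strategy for projective foliations [13], [14]. Our variety is not compact, and the point must not lie at infinity. We obtain it by combining Bott's localization forms [15] with a volume estimate specific to sinusoidal coupling.

Section II states the problem. Sections III and IV contain the two parts of the proof, and Section V gives the lower bounds. A discussion, an example, and the conclusion follow.

*Notation:* $\mathbb T^m$ is the $m$-torus, $\mathbf 1$ is a vector of ones, and $[X,Y]=XY-YX$. Transposes and dot products involve no complex conjugation. The letter $C$ denotes positive constants that may change between occurrences.

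## II. Preliminaries

### A. Problem Setup

Let $A=[a_{ij}]$ be the symmetric nonnegative adjacency matrix of a connected graph on $n$ nodes. Let $\Pi=\{\mathcal C_1,\dots,\mathcal C_m\}$, $m\ge2$, be a partition of the nodes, with $n_k=|\mathcal C_k|$. Denote the blocks of $A$ by $A_{kl}$, and put $w_{kl}=\mathbf 1^TA_{kl}\mathbf 1$.

**Assumption 1.** Each cluster $\mathcal C_k$ induces a connected subgraph, has $n_k\ge3$ nodes, and has a common natural frequency $\Omega_k$. Each block $A_{kl}$ with $k\ne l$ has equal row sums.

The controlled network is
$$\dot\theta_i=\Omega_k+\sum_j a_{ij}\sin(\theta_j-\theta_i)+g_i(t)\sin(\varphi_k-\theta_i),\qquad i\in\mathcal C_k,\tag{1}$$
where $\varphi_k=n_k^{-1}\sum_{j\in\mathcal C_k}\theta_j$. The gains are real and piecewise continuous, and they vanish outside a set $S$ of controlled nodes.

The cluster synchronization manifold $\mathcal S_\Pi$ consists of the states that are constant on each cluster. We work near it and compute each mean from representatives in a common short interval.

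The *cluster graph* has an edge $\{k,l\}$ when $w_{kl}>0$. The *transmission graph* $\mathcal G_{\rm tr}$ keeps those edges for which the entries of $A_{kl}$, zeros included, are not all equal. Let $\nu$ be its number of components.

To define "almost every network," fix the graph and fix each inter-cluster block up to a positive factor. The *parameters* are the positive intra-cluster weights, the positive totals $w_{kl}$, and the frequencies $\Omega_k$, with Lebesgue measure. Varying them preserves Assumption 1 and $\mathcal G_{\rm tr}$.

### B. Reformulation to Transverse Dynamics

Put $x_i=\theta_i-\varphi_k$ for $i\in\mathcal C_k$. Then $x$ lies in the space $\mathcal W$ of vectors with zero sum on each cluster, and $\|x\|=\operatorname{dist}(\theta,\mathcal S_\Pi)$. The manifold is invariant for all gains, and on it
$$\dot\varphi_k=\Omega_k+\frac1{n_k}\sum_{l\ne k}w_{kl}\sin(\varphi_l-\varphi_k).\tag{2}$$
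A *phase-locked state* is a solution of (2) with constant phase differences.

Let $b_i$ be the orthogonal projection of the $i$th coordinate vector onto $\mathcal W$, so that $b_i^Tx=x_i$. Along (2), the linearized equation for $x$ is
$$\dot x=-\Big(H(\varphi(t))+\sum_{i\in S}g_i(t)b_ib_i^T\Big)x.\tag{3}$$
Here $H$ is the symmetric operator on $\mathcal W$ defined by
$$x^TH(\varphi)x=\sum_{i<j}a_{ij}\cos(\varphi_{k(i)}-\varphi_{k(j)})(x_i-x_j)^2,$$
where $k(i)$ is the cluster of node $i$. Its off-diagonal blocks are
$$H_{kl}=-\cos(\varphi_k-\varphi_l)\Big(A_{kl}-\frac{w_{kl}}{n_kn_l}\mathbf 1\mathbf 1^T\Big).\tag{4}$$
Thus (3) splits into $\nu$ independent systems, one for each component of $\mathcal G_{\rm tr}$. We call their state spaces the *summands* of $\mathcal W$.

### C. Stability of the Cluster Synchronization Manifold

**Definition 2.** The manifold $\mathcal S_\Pi$ is *stable with rate* $\lambda>0$ if there are $C,\delta>0$ such that $\|x(0)\|<\delta$ implies $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$ in (1), for all $\varphi(0)$ and all $t\ge0$.

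**Lemma 3.** Let $\Phi(t)$ be the transition matrix of (3). Stability with rate $\lambda$ implies $\|\Phi(t)\|\le Ce^{-\lambda t}$. Conversely, if the gains are $T$-periodic and $\|\Phi(T)\|<e^{-\lambda T}$ for every $\varphi(0)$, then $\mathcal S_\Pi$ is stable with rate $\lambda$.

*Proof.* On a bounded time interval, solutions of (1) satisfy $x(t)=\Phi(t)x(0)+O(\|x(0)\|^2)$, uniformly in $\varphi(0)$. Letting $x(0)\to0$ proves the first claim. For the second, compactness of $\mathbb T^m$ gives $\|x(T)\|\le e^{-\lambda T}\|x(0)\|$ for small $x(0)$, and we iterate. ∎

## III. Stabilization by Pairs of Periodic Gains

In this section, we identify the only obstruction to arbitrary rates. Call $S$ *paired* if it has exactly two nodes in each component of $\mathcal G_{\rm tr}$ and these two lie in a common cluster.

**Definition 4.** A *motion hidden from $S$* is a nonzero solution of $\dot x=H(\varphi(t))x$ or of $\dot x=-H(\varphi(t))x$, along some solution of (2), such that $x_i\equiv0$ for all $i\in S$.

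### A. Maps Realizable in Short Time

Fix a paired set $S$ and a compact set $\mathcal P$ of parameters. We work in one summand and label its controlled nodes $1,2\in\mathcal C_k$. Equation (2) defines a flow $\xi\mapsto\xi_t$ on $\mathcal M=\mathbb T^m\times\mathcal P$. A dot over a function on $\mathcal M$ denotes its derivative along this flow.

A continuous matrix function $M$ on $\mathcal M$ is *realizable* if, for every $\epsilon>0$, some piecewise constant gains of duration less than $\epsilon$ give a transition matrix within $\epsilon$ of $M(\xi)$ for every initial point $\xi$. The gains must not depend on $\xi$.

**Lemma 5.** If no network in $\mathcal P$ has a motion hidden from $S$, then $e^sI$ is realizable for every $s\in\mathbb R$.

*Proof.* Realizable functions are closed under uniform limits. They are closed under products by concatenation, since $\xi_t\to\xi$ uniformly as $t\to0$. By the Trotter product and commutator formulas,
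$$\mathfrak g=\{X:\ e^{sX}\text{ is realizable for all }s\in\mathbb R\}$$
is a uniformly closed Lie algebra. We must show that $I\in\mathfrak g$.

*Step 1: The controlled plane.* Applying the gain $-s/\tau$ for a time $\tau\to0$ shows that $b_1b_1^T,b_2b_2^T\in\mathfrak g$. We have $\|b_i\|^2=1-1/n_k$ and $b_1^Tb_2=-1/n_k$. Since $n_k\ge3$, the space $V=\operatorname{span}(b_1,b_2)$ is a plane. With $J=b_1b_2^T-b_2b_1^T$,
$$[b_1b_1^T,b_2b_2^T]=-\frac{J}{n_k},\qquad [b_1b_1^T,J]=\|b_1\|^2(b_1b_2^T+b_2b_1^T)+\frac2{n_k}b_1b_1^T.$$
Hence $v'v^T\in\mathfrak g$ for all $v,v'\in V$.

Let $v_1,v_2$ be an orthonormal basis of $V$, let $P$ be the orthogonal projection onto $V$, and put $Q=I-P$. Then $E_\sigma=Q+\sigma P$ is realizable for every $\sigma\ne0$. Negative $\sigma$ is obtained by rotating $V$ through $\pi$.

*Step 2: Using the network dynamics.* Suppose that $R$ is smooth and that $R$ and $R^{-1}$ are realizable. Put $H_R=R^{-1}(HR+\dot R)$. Realize $RE_\sigma$, use zero gains for a time $\tau$, and then realize $E_\sigma^{-1}R^{-1}$. For fixed $\tau$ and $\sigma$, this approximates arbitrarily well, in time less than $2\tau$, the function
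$$E_\sigma^{-1}R(\xi_\tau)^{-1}\Phi_0(\tau,\xi)R(\xi)E_\sigma=E_\sigma^{-1}\big(I-\tau H_R+O(\tau^2)\big)E_\sigma,$$
where $\Phi_0$ is the uncontrolled transition matrix.

Fix $s\neq0$ and let $\tau\to0$. For $\sigma=-s/\tau$, the uniform limit is $I+sQH_RP=e^{sQH_RP}$. For $\sigma=-\tau/s$, it is $e^{sPH_RQ}$. Therefore $QH_RP$ and $PH_RQ$ belong to $\mathfrak g$.

Define two linear spaces of continuous functions $\mathcal M\to V^\perp$ by
$$\mathcal U_+=\{y:\ yv^T\in\mathfrak g\ \ \forall v\in V\},\qquad \mathcal U_-=\{y:\ vy^T\in\mathfrak g\ \ \forall v\in V\}.$$
Taking brackets with the operators of Step 1 gives
$$QH_Rv\in\mathcal U_+,\qquad QH_R^Tv\in\mathcal U_-\qquad(v\in V).\tag{5}$$

*Step 3: Both spaces span $V^\perp$ pointwise.* Put $\gamma=v_1^THv_1$ and
$$\mathcal D_\pm y=QHy-\gamma y\pm\dot y.$$
For smooth $y\in\mathcal U_+$, let $N=yv_1^T$. For smooth $y\in\mathcal U_-$, let $N=v_1y^T$. In both cases $N\in\mathfrak g$ and $N^2=0$, so Step 2 applies to $R=I\pm N$. Moreover,
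$$H_{I+N}-H_{I-N}=2(HN-NH+\dot N).$$
Substitution into (5) shows that $\mathcal D_\pm y\in\mathcal U_\pm$. Starting from (5) with $R=I$, we obtain $\mathcal D_\pm^j(QHv)\in\mathcal U_\pm$ for all $j\ge0$ and $v\in V$.

Suppose that, for one sign and at some $\xi$, these vectors are all orthogonal to a nonzero $p_0\in V^\perp$. Solve $\dot p=\pm(QH-\gamma)p$ along $\xi_t$ with $p(0)=p_0$. Then $p(t)\in V^\perp$, and for smooth $y$ with values in $V^\perp$,
$$\frac{d}{dt}(p^Ty)=\pm p^T\mathcal D_\pm y.$$
Thus all derivatives of the analytic function $p^THv$ vanish at $t=0$, so $Hp\in V^\perp$ for all $t$. It follows that $\exp(\pm\int_0^t\gamma)\,p(t)$ is a hidden motion, a contradiction.

By compactness, there are finite families $y_j\in\mathcal U_+$ and $z_j\in\mathcal U_-$, each of which spans $V^\perp$ at every point of $\mathcal M$.

*Step 4: Obtaining the identity.* For $y,y'\in\mathcal U_+$ and $z\in\mathcal U_-$,
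$$\big[yv_1^T,[v_1z^T,y'v_2^T]\big]=(z^Ty')\,yv_2^T.$$
The same holds with $v_1$ and $v_2$ exchanged, so $(z^Ty')y\in\mathcal U_+$. Hence the finite sums of functions $yz^T$ form an associative algebra $\mathcal A$. Since $[yv_1^T,v_1z^T]=yz^T-(z^Ty)v_1v_1^T$, we have
$$M-(\operatorname{tr}M)v_1v_1^T\in\mathfrak g\qquad(M\in\mathcal A).\tag{6}$$

Let $W_+=\sum y_jy_j^T$ and $W_-=\sum z_jz_j^T$. Then $W_+W_-=\sum_{i,j}(z_j^Ty_i)y_iz_j^T\in\mathcal A$. On $V^\perp$, both factors are uniformly positive definite, and their product is conjugate by $W_+^{1/2}$ to $W_+^{1/2}W_-W_+^{1/2}$. For a large constant $\kappa$, the elements
$$Q-(Q-W_+W_-/\kappa)^j\in\mathcal A$$
therefore converge uniformly to $Q$ as $j\to\infty$. By (6), $Q-(\dim V^\perp)v_1v_1^T\in\mathfrak g$. Step 1 now gives $I\in\mathfrak g$. ∎

### B. Existence of Stabilizing Gains

**Theorem 6.** Suppose that Assumption 1 holds, $S$ is paired, and $\mathcal P$ is a compact set of parameters. The following are equivalent.

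1. No network in $\mathcal P$ has a motion hidden from $S$.
2. For all $T,\lambda>0$, there are smooth $T$-periodic gains on $S$ that make $\mathcal S_\Pi$ stable with rate $\lambda$ for every network in $\mathcal P$.

*Proof.* Let $\Lambda=\max_{\mathcal M}\|H\|$. Assume 1) and choose $\hat g>\lambda+\Lambda$. In each summand, realize $e^{-\hat gT}I$ and then use zero gains until time $T$. The period map is as close as we wish, uniformly on $\mathcal M$, to $e^{-\hat gT}\Phi_0(T)$. Its norm is thus less than $e^{-\lambda T}$. This remains true when the gains are approximated in $L^1$ by smooth periodic ones, and Lemma 3 applies.

Conversely, let $p$ be a hidden motion, and let $x$ solve (3) with $x(0)=p(0)$. If $\dot p=-Hp$, then $x=p$. If $\dot p=Hp$, then $p^Tx$ is constant. In both cases $\|x(t)\|\ge e^{-\Lambda t}\|x(0)\|$, so no rate exceeds $\Lambda$. ∎

Since $\sum_{i=1}^n b_ib_i^T=I$ on $\mathcal W$, the matrix $e^{-\hat gT}\Phi_0(T)$ is also produced by the constant gain $\hat g$ at all $n$ nodes. Over one period, the paired gains therefore imitate the uniform feedback of [1] in the linearization.

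## IV. Excluding Hidden Motions by Complex Phase-locked States

The condition in Theorem 6 involves every trajectory of (2). In this section, we derive a finite sufficient test and show that almost every network passes it.

### A. Complexified Cluster Dynamics

Consider (2) on $\mathbb X=\mathbb C^m/(\mathbb C\mathbf 1+2\pi\mathbb Z^m)$. The functions $e^{\mathrm i(\varphi_k-\varphi_m)}$ identify $\mathbb X$ with $(\mathbb C^*)^{m-1}$. An *algebraic set* is a common zero set of Laurent polynomials in these functions. It is *invariant* if the local complex flow preserves it.

Choose real linear coordinates $\zeta$ on $\{\sum n_k\varphi_k=0\}$ that are orthonormal for $\sum n_k\varphi_k^2$, and complexify them. Equation (2) becomes
$$\dot\zeta=F(\zeta)=\bar\Omega+\nabla U(\zeta),\qquad U=\sum_\alpha w_\alpha\cos(\ell_\alpha\cdot\zeta).$$
Here $\bar\Omega$ is the projected frequency vector, $\alpha=\{k,l\}$ runs over the edges of the cluster graph, and $\ell_\alpha\cdot\zeta=\varphi_k-\varphi_l$. The zeros of $F$ are the *complex phase-locked states*.

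Put $u=\operatorname{Im}\zeta$ and $\rho=\max_\alpha|\ell_\alpha\cdot u|$. Since the cluster graph is connected, $\rho$ is a norm of $u$, and its sublevel sets in $\mathbb X$ are compact. Call $w=(w_\alpha)$ *regular* if $\|\nabla U\|\ge e^\rho/C$ whenever $\rho$ is large enough.

The next lemma is essentially the generic nondegeneracy established in [11]. We include a proof of the form we need.

**Lemma 7.** Almost every $w$ is regular. If the cluster graph has no even cycle, every positive $w$ is regular.

*Proof.* Suppose that $\rho_j\to\infty$ and $e^{-\rho_j}\nabla U(\zeta^j)\to0$. Pass to a subsequence and choose the signs of the $\ell_\alpha$ so that $\ell_\alpha\cdot u^j\ge0$ and the limits
$$c_\alpha=\lim e^{-\rho_j}e^{-\mathrm i\ell_\alpha\cdot\zeta^j},\qquad u^*=\lim u^j/\rho_j$$
exist. The set $E=\{\alpha:c_\alpha\ne0\}$ is nonempty, and
$$\sum_{\alpha\in E}w_\alpha c_\alpha\ell_\alpha=0,\qquad \ell_\alpha\cdot u^*=1\quad(\alpha\in E).\tag{7}$$
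The first relation forces $E$ to contain a cycle, and the second forces that cycle to be even.

The image of $\zeta\mapsto(e^{-\mathrm i\ell_\alpha\cdot\zeta})_{\alpha\in E}$ is a closed subtorus of $(\mathbb C^*)^E$. The images of $\zeta^j-\mathrm i\rho_ju^*$ converge to $(c_\alpha)$, which is therefore the image of some $\zeta^*$. By (7), the function $\sum_Ew_\alpha e^{-\mathrm i\ell_\alpha\cdot\zeta}$ and its gradient both vanish at $\zeta^*$.

Divide this function by the monomial of one edge $\alpha_0\in E$. Then $-w_{\alpha_0}$ is a critical value of a Laurent polynomial that depends only on the other weights. A Laurent polynomial has finitely many critical values, so such $w$ form a null set. There are finitely many choices of $E$ and of signs. ∎

### B. Invariant Algebraic Sets

The following theorem is the key to our main result.

**Theorem 8.** Let $w$ be regular and let the frequencies be arbitrary. Then every nonempty invariant algebraic subset of $\mathbb X$ contains a complex phase-locked state.

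*Proof.* Suppose not, and take a counterexample $Z$ of least dimension. Its singular locus is algebraic, invariant, and of smaller dimension, hence empty. Passing to a component, we may assume that $Z$ is a closed complex submanifold of dimension $d$. The field $F$ is tangent to $Z$ and has no zero there, so $d\ge1$. Regularity and compactness of the sublevel sets of $\rho$ give
$$\|F\|\ge e^\rho/C\quad\text{on }Z.\tag{8}$$
Define
$$\omega=\frac{\mathrm i}2\sum_j\mathrm d\zeta_j\wedge\mathrm d\bar\zeta_j,\qquad \mathcal V(r)=\int_{Z\cap\{\rho\le r\}}\omega^d.$$
We show that $\mathcal V$ grows both at most polynomially and at least exponentially.

*Step 1: Polynomial growth.* The form $\omega$ is comparable to the Euclidean form in the coordinates $\varphi_k-\varphi_m$. Hence $\mathcal V(r)$ is at most a constant times the sum of the volumes, with multiplicity, of the projections of $Z\cap\{\rho\le r\}$ onto $d$ of these coordinates. Each projection lies in a subset of $(\mathbb C/2\pi\mathbb Z)^d$ of volume $O(r^d)$. Since $Z$ is algebraic, the multiplicity is bounded almost everywhere, independently of $r$. Thus $\mathcal V(r)=O(r^d)$.

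*Step 2: A family of primitives of $\omega^d$.* Let $\iota$ be contraction with the holomorphic field $F$. On forms on $Z$, the operator $D=\bar\partial+\iota$ is an odd derivation with $D^2=0$. For $r>0$, put
$$\eta=\|F\|^{-2}\sum_j\bar F_j\,\mathrm d\zeta_j,\qquad h_r=u\cdot F+\mathrm i\,rU.$$
Since $U$ is holomorphic, $\bar\partial h_r=\frac{\mathrm i}2\sum_jF_j\,\mathrm d\bar\zeta_j=\iota\omega$. Hence $D(\omega-h_r)=0$. The form $D\eta=1+\bar\partial\eta$ has a $D$-closed inverse, given by a finite geometric series. Consequently,
$$(\omega-h_r)^d=D\big(\eta\wedge(1+\bar\partial\eta)^{-1}\wedge(\omega-h_r)^d\big).$$
The part of bidegree $(d,d)$ reads $\omega^d=\bar\partial\beta_r$, where
$$\beta_r=\sum_{j=1}^d\binom dj(-h_r)^j\,\eta\wedge(-\bar\partial\eta)^{j-1}\wedge\omega^{d-j}.$$
As $\beta_r$ has bidegree $(d,d-1)$, we also have $\omega^d=\mathrm d\beta_r$.

*Step 3: A uniform bound on the shell $r\le\rho\le r+1$.* The first derivatives of $F$ are $O(e^\rho)$. By (8),
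$$|\eta|+|\bar\partial\eta|\le Ce^{-\rho}\quad\text{on }Z.$$
For $z\in\mathbb C$ with $y=\operatorname{Im}z$, we have
$$\big|y\sin z-\mathrm i|y|\cos z\big|=|y|e^{-|y|}\le1.$$
Writing $y_\alpha=\ell_\alpha\cdot u$, we obtain
$$h_r=u\cdot\bar\Omega+\mathrm i\sum_\alpha w_\alpha(r-|y_\alpha|)\cos(\ell_\alpha\cdot\zeta)+O(1).$$
On the shell, $\big|r-|y_\alpha|\big|\le1+\rho-|y_\alpha|\le e^{\rho-|y_\alpha|}$, while $|\cos(\ell_\alpha\cdot\zeta)|\le e^{|y_\alpha|}$. Therefore $|h_r|\le Ce^\rho$ there. The powers of $e^\rho$ cancel in each term of $\beta_r$, so $|\beta_r|\le C$ on the shell, with $C$ independent of $r$.

*Step 4: Exponential growth.* Let $\chi=\min\{1,\max\{0,r+1-\rho\}\}$. This function has compact support and a Lipschitz constant independent of $r$. By Stokes' theorem,
$$\mathcal V(r)\le\int_Z\chi\,\omega^d=-\int_Z\mathrm d\chi\wedge\beta_r\le C\big(\mathcal V(r+1)-\mathcal V(r)\big).$$
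Hence $\mathcal V(r+1)\ge(1+1/C)\mathcal V(r)$. Since $\mathcal V(r)>0$ for large $r$, this contradicts Step 1. ∎

We say that node $i$ *passes the rank test* if, at every complex phase-locked state, the vectors $b_i,Hb_i,H^2b_i,\dots$ span the complexification of the summand containing $b_i$.

**Corollary 9.** Suppose that Assumption 1 holds and $w$ is regular. If $S$ contains a node passing the rank test in each component of $\mathcal G_{\rm tr}$, then no motion is hidden from $S$.

*Proof.* Work in the summand of such a node $i$, and fix a sign. As in [16], define
$$\psi_0=b_i,\qquad\psi_{j+1}=\dot\psi_j\pm H\psi_j.\tag{9}$$
These are Laurent polynomial vectors. Along $\dot x=\pm Hx$, the $j$th derivative of $x_i$ is $\psi_j^Tx$.

Let $Z\subset\mathbb X$ be the algebraic set where the $\psi_j$ fail to span. A point lies in $Z$ exactly when the local complex trajectory through it carries a nonzero solution with $x_i\equiv0$. Hence $Z$ is invariant. At a zero of $F$ we have $\psi_j=(\pm H)^jb_i$, so $Z$ contains no zero of $F$. By Theorem 8, $Z$ is empty. ∎

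### C. Generic Networks

It remains to verify the rank test. The complex phase-locked states do not depend on the intra-cluster weights, so we may vary these weights separately.

**Lemma 10.** Fix the inter-cluster weights and a point of $\mathbb X$ at which $\cos(\ell_\alpha\cdot\zeta)\ne0$ for all $\alpha$. For almost all intra-cluster weights and every node $i$, the vectors $H^jb_i$ at this point span their complexified summand.

*Proof.* Fix a summand of dimension $N$ and an orthonormal basis of it. It suffices to show that $\det[b_i\ Hb_i\ \cdots\ H^{N-1}b_i]$ is a nonzero polynomial in the intra-cluster weights. For this purpose we may set these weights to zero outside a spanning tree of each cluster.

Let $B$ be the invertible $N\times N$ matrix whose columns are the incidence vectors of the tree edges in this component, and let $a=(a_f)$ be their weights. Then $H=H_1+B\operatorname{diag}(a)B^T$, where $H_1$ is complex symmetric and independent of $a$. Up to a constant factor, $\det(sI+H)$ equals
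$$p(s,a)=\det\big(\operatorname{diag}(a)+K(s)\big),\qquad K(s)=B^{-1}(sI+H_1)B^{-T}.$$

Suppose that $p=p_1p_2$ with nonconstant factors. The polynomial $p$ has degree one in each $a_f$, and the coefficient of $\prod_fa_f$ is $1$. The factors therefore split the tree edges into two nonempty groups. For $f,f'$ in different groups, compare the coefficients of the products omitting $a_f$, omitting $a_{f'}$, and omitting both. This gives
$$K_{ff}K_{f'f'}-K_{ff'}^2=K_{ff}K_{f'f'}.$$
So $K(s)$ is block diagonal. Its leading coefficient is $(B^TB)^{-1}$, and hence $B^TB$ is block diagonal too.

Adjacent tree edges have nonorthogonal incidence vectors, so each tree lies within one group. Then $H_1=BK(0)B^T$ has zero blocks between two complementary groups of clusters. This contradicts (4), because the component of $\mathcal G_{\rm tr}$ is connected.

Thus $p$ is irreducible. By Gauss's lemma, the characteristic polynomial of $H$ is irreducible over the field $\mathbb C(a)$. Over this field, $H$ has no nonzero proper invariant subspace, so the nonzero vector $b_i$ is cyclic. ∎

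We can now prove our main result.

**Theorem 11.** Suppose that Assumption 1 holds. There is an open set $\mathcal O$ of parameters, of full measure, with the following property. Let $S$ be any paired set, so that $|S|=2\nu$. For every compact $\mathcal P\subset\mathcal O$ and all $T,\lambda>0$, one choice of smooth, real-valued, $T$-periodic gains on $S$ makes $\mathcal S_\Pi$ stable with rate $\lambda$ for every network in $\mathcal P$.

*Proof.* Let $\mathcal O$ be the set of parameters for which the vectors (9) span their summand for every node, both signs, and every real $\varphi$. It is open by compactness of $\mathbb T^m$. On $\mathcal O$, no motion is hidden from a paired set, so Theorem 6 supplies the gains.

To show that $\mathcal O$ has full measure, fix a regular $w$. The zeros of $F$ form a compact algebraic subset of $(\mathbb C^*)^{m-1}$ and are therefore finite in number. The set $\{\prod_\alpha\cos(\ell_\alpha\cdot\zeta)=0\}$ has dimension $m-2$. Its image under $-\nabla U$ lies in a proper algebraic subset of $\mathbb C^{m-1}$, whose real points form a null set.

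Hence, for almost every $\Omega$, Lemma 10 applies at each of the finitely many zeros of $F$. For almost all intra-cluster weights, every node then passes the rank test. By the proof of Corollary 9, such parameters lie in $\mathcal O$. Lemma 7 and Fubini's theorem complete the proof. ∎

## V. Lower Bounds on the Number of Controlled Nodes

In this section, we assume that (2) has a real phase-locked state, along which $H$ is constant. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $H$, and put
$$\mu(S)=\min\{x^THx:\ x\in\mathcal W,\ \|x\|=1,\ x_i=0\text{ for }i\in S\}.$$
The minimum of the empty set is $+\infty$.

**Theorem 12.** Suppose that Assumption 1 holds, a phase-locked state exists, and gains on $S$ make $\mathcal S_\Pi$ stable with rate $\lambda$. Then $\lambda\le\mu(S)$ in each of the following cases.

1. The gains are constant.
2. The set $S$ consists of one node.
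3. The gains are nonnegative and $2\mu(S)\le\lambda_1+\lambda_2$.

*Proof.* Write $\mu=\mu(S)$, which we may assume finite, and $G=\sum g_ib_ib_i^T$. By Lemma 3, it suffices to find a nonzero solution of (3) with $\|x(t)\|\ge e^{-\mu t}\|x(0)\|$.

1\) The symmetric operator $H+G$ has an eigenvalue at most $\mu$.

2\) Let $S=\{i\}$ and $\mathcal K=\operatorname{span}\{H^jb_i:j\ge0\}$. The gain has no effect on the invariant space $\mathcal K^\perp$. Orthonormalizing $b_i,-Hb_i,H^2b_i,\dots$ gives a basis of $\mathcal K$ in which $-H$ is tridiagonal with positive entries next to the diagonal. The gain changes only the first diagonal entry. Hence (3) preserves the nonnegative orthant, whatever the sign of the gain.

Let $H'$ be $H|_{\mathcal K}$ with its first row and column removed. Then $\mu$ is the smallest eigenvalue of $H'\oplus H|_{\mathcal K^\perp}$. If it belongs to the second block, we are done. Otherwise, the Perron–Frobenius theorem gives a unit vector $y\ge0$ with $H'y=\mu y$. Let $x'$ denote $x$ without its first coordinate. The solution starting at $(0,y)$ stays nonnegative, so $\frac d{dt}(y^Tx')\ge-\mu\,y^Tx'$. Thus $\|x(t)\|\ge e^{-\mu t}$.

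3\) Let $v$ attain the minimum defining $\mu$, so that $Gv=0$. For a unit vector $r\perp v$, we have $v^THv+r^THr\ge\lambda_1+\lambda_2$, and hence $r^THr\ge\mu$. Write a solution as $x=\sigma v+r$ with $r\perp v$. By symmetry and $G\succeq0$,
$$\frac12\frac d{dt}(\sigma^2-\|r\|^2)=-\mu\sigma^2+r^T(H+G)r\ge-\mu(\sigma^2-\|r\|^2).$$
The solution starting at $v$ therefore satisfies $\|x(t)\|\ge e^{-\mu t}$. ∎

**Corollary 13.** Under Assumption 1, for almost every network having a phase-locked state, the least number of controlled nodes with which every rate can be attained is exactly $2\nu$.

*Proof.* Theorem 11 gives the upper bound. If $|S|<2\nu$, some component of $\mathcal G_{\rm tr}$ has at most one controlled node. Its summand has dimension at least two, so the corresponding $\mu$ is finite. The proof of case 2), applied in that summand, bounds the rate. ∎

## VI. Discussion

The construction depends on feeding back the mean. Two nodes of a cluster share this reference, which makes $b_1^Tb_2=-1/n_k$ nonzero. Their feedback actions then fail to commute and can rotate a plane. At a phase-locked state, a single node cannot do this, because it preserves an orthant.

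The gains of Theorem 11 need no knowledge of the relative motion of the clusters. Since $\mathcal O$ is open, they also tolerate small changes of the parameters. On the other hand, they arise from nested limits, and we have no useful bound on their amplitude or on the region of attraction. Assumption 1 must hold exactly. We have not determined whether fewer than $2\nu$ nodes can give all rates when no real phase-locked state exists.

## VII. Example

We finally show that the saving can be of order $n$, with the obstruction located at a state that is attracting within $\mathcal S_\Pi$.

**Proposition 14.** For every $n=6q$ with $q\ge12$, there is a nonempty open set of parameters of three-cluster networks, satisfying Assumption 1 and $\nu=1$, with the following properties.

1. Neither constant gains nor nonnegative time-varying gains on at most $n/72$ nodes give stability with a positive rate.
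2. No gain at a single node gives stability with a positive rate.
3. For almost all of these networks, periodic gains at any two nodes of one cluster give every rate.

*Proof.* Start with clusters that each consist of two disjoint $q$-cliques with edge weights $4/q$. Set
$$A_{12}=A_{23}=8I,\qquad A_{13}=q^{-1}\mathbf 1\mathbf 1^T,\qquad\Omega=(-5\sqrt3,\,0,\,5\sqrt3).$$
Then $\mathcal G_{\rm tr}$ is a path, and $\varphi=(-\pi/3,0,\pi/3)$ is an equilibrium of (2). Apart from the zero eigenvalue due to rotation, its Jacobian has eigenvalues $-2$ and $-12$.

Let $L$ be the Laplacian of one cluster, restricted to $\mathbf 1^\perp$. It has a simple eigenvalue $0$, and its other eigenvalues equal $4$. At the equilibrium,
$$H=I_3\otimes L+K\otimes I,\qquad K=\begin{bmatrix}3&-4&0\\-4&8&-4\\0&-4&3\end{bmatrix}.$$
The matrix $K+I$ dominates four times the Laplacian of the three-node path, and this multiple has eigenvalues $0,4,12$. Hence $\lambda_1\ge-1$ and $\lambda_2\ge3$.

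Let $s=|S|\le q/12=n/72$. In each of the two cliques, choose $s$ positions that include all positions occupied there by $S$ in any cluster. Let $y\in\mathbb R^{2q}$ vanish at these positions, and let it equal $1$ on the rest of the first clique and $-1$ on the rest of the second. The vector $\mathbf 1_3\otimes y$ lies in $\mathcal W$ and vanishes on $S$. Its Rayleigh quotient gives
$$\mu(S)\le\frac{4s}q-\frac23\le-\frac13.$$

Now join the two cliques of each cluster by a sufficiently weak edge, so that Assumption 1 holds. The attracting phase-locked state persists on a neighborhood of the resulting parameters. So do the strict inequalities $\mu(S)<0<\lambda_1+\lambda_2$, for the finitely many sets $S$ in question. Theorem 12 gives 1) and 2), and Theorem 11 gives 3). ∎

## VIII. Conclusion

Under Assumption 1, periodic mean-phase feedback at two nodes per component of the transmission graph locally stabilizes cluster synchronization of almost every network, with any rate. This count is exact when a phase-locked state exists. The proof replaces the unknown motion of the clusters by a rank test at their complex phase-locked states. It remains open how the count changes when the amplitude of the gains is bounded.
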